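# A SHORT PROOF OF THE CONSISTENCY OF THE KATSEVICH–RAMM ALGORITHM FOR LOCATING SINGULARITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A signal on a bounded interval is the sum of a function with bounded derivative and finitely many terms $d_k(x-t_k)_\pm^p$, $0\le p\le\frac12$. It is observed on a grid of step $h$ with independent, identically distributed errors of zero mean and finite variance. Katsevich and Ramm locate the points $t_k$ by thresholding and maximizing a difference of moving sums. We give a short proof of their consistency theorem: as $h\to0$, each singularity is detected with probability tending to one, and the maximizer over a fixed closed interval around $t_k$ containing no other singular point converges to $t_k$ in probability. The proof uses the mean value theorem and Kolmogorov's inequality. The errors need not be Gaussian.

*Mathematics Subject Classification.* Primary 62G05.

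*Key words and phrases.* Singular point, moving sum, consistency, finite variance.

## 1. INTRODUCTION

Edges in images, and the singularities of the Radon transform of a discontinuous function, are described locally by the functions

$$
(1.1)\qquad (x-t)_\pm^p=\begin{cases}|x-t|^p&\text{if }\pm(x-t)>0,\\ 0&\text{otherwise,}\end{cases}
$$

with $p=0$ and $p=\frac12$, respectively. Katsevich and Ramm [5] proposed an algorithm that finds such singularities in noisy data when $0\le p\le\frac12$. Their main result is its consistency [5, Theorems 1 and 2]. Their argument compares the statistic at the singular point with its shifts, one shift at a time, and rests on four lemmas about the bandwidth and sums of powers. It places the singular point midway between two nodes and, for localization, assumes Gaussian errors.

In this paper we obtain consistency by comparing three orders of magnitude. With the bandwidth of [5], and before the statistic is normalized,

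- the threshold, and the contribution of any Lipschitz function, are $O(h^{-1/3})$;
- the contribution of the noise is $o(h^{-1/2})$ in probability, uniformly over the interval;
- a singularity with $p\le\frac12$ contributes at least $\mathrm{const}\cdot h^{-1/2}$ at its own location.

At a fixed distance from the singular points the whole signal is Lipschitz, so the maximum cannot be attained there. No comparison of shifted sums of powers is needed, and Lemmas 2–4 of [5] drop out. The same argument covers all error laws with zero mean and finite variance, and all positions of the singular points relative to the grid.

Differences of one-sided averages were used to locate jumps by Yin [10] and Müller [6]; see also [2, 9]. Wang [8] treated cusps in Gaussian white noise by wavelets, and Raimondo [7] found the minimax rates for locating them. The general plan of showing that a statistic is large at a singular point and uniformly small elsewhere is standard in this literature, and [8] is the closest precedent for our use of it. Our noise lemma is also known: it is a form of the tightness estimate in Donsker's theorem [1]. We prove it directly by the stopping argument of Kahane [4] and Hoffmann-Jørgensen [3]. What we add is the observation that the single scale $h^{-1/2}$ separates the singularity from everything else throughout the range $0\le p\le\frac12$, including the endpoint.

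Section 2 recalls the model and the algorithm. Consistency is proved in §3 from two lemmas, whose proofs are in the Appendix. Sections 4 and 5 are complements and are not used in that proof. They show that the localization error is less than one bandwidth with probability tending to one, and that the algorithm selects well-separated singularities before any false alarm. We do not consider the estimation of the coefficients or types of the singularities, or the explicit formulas for jumps in [5, §4].

## 2. THE MODEL AND THE ALGORITHM

Let $J$ be a compact interval. The data are

$$
(2.1)\qquad u_i=s(x_i)+n_i,\qquad x_i=ih\in J .
$$

The errors $n_i$ are independent and have a common law, not depending on $h$, with mean zero and variance $\sigma^2\in(0,\infty)$. The signal is

$$
(2.2)\qquad s=\hat s+\sum_{k=1}^K d_kf_k,\qquad f_k(x)=(x-t_k)_\pm^p,\qquad |\hat s'|\le C,\qquad 0\le p\le\tfrac12 .
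$$

Here $C>0$, the $t_k$ are distinct interior points of $J$, $d_k\ne0$, and the sign $\pm$ may depend on $k$. The analysis in [5] also takes place in a bounded neighborhood of a singular point. Some such restriction is necessary, since for Gaussian errors the statistic below is unbounded on the whole line.

Fix the false alarm parameter $\epsilon\in(0,1)$, let $\kappa=2\sigma\,\mathrm{erfc}^{-1}(\epsilon)>0$, and put

$$
(2.3)\qquad B(m)=h^p\sum_{i=1}^m\left(i-\tfrac12\right)^p,\qquad \Delta d(m)=\frac{Cm^2h+\kappa\sqrt m}{B(m)} .
$$

The numbers $v_i=(i-\frac12)/m$, $1\le i\le m$, satisfy $v_i\le v_i^p\le1$ and have sum $m/2$. Therefore

$$
(2.4)\qquad \tfrac12\,m(mh)^p\le B(m)\le m(mh)^p .
$$

In particular $\Delta d(m)\to\infty$ as $m\to\infty$. Let $M$ be a positive integer minimizing $\Delta d$; this is $M^{\rm opt}$ of [5]. Write $b=Mh$ and $y_j=x_j+h/2$.

We consider only those $j$ whose *window* $[x_{j-M+1},x_{j+M}]$ lies in $J$. Every point of the window is within distance $b$ of $y_j$. For a function $g$ set

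$$
D_j[g]=\sum_{i=1}^M\bigl(g(x_{j+i})-g(x_{j+i}-b)\bigr),\qquad \nu_j=\sum_{i=1}^M(n_{j+i}-n_{j+i-M}),
$$

and let

$$
D_j=\sum_{i=1}^M(u_{j+i}-u_{j+i-M})=D_j[s]+\nu_j .
$$

The statistic of [5] is $\tilde d_j=D_j/B(M)$. The test $|\tilde d_j|>\Delta d(M)$ used there is the same as

$$
(2.5)\qquad |D_j|>T:=CM^2h+\kappa\sqrt M .
$$

**Algorithm A** ([5]). List the points $y_j$ satisfying (2.5). Select the one with the largest $|D_j|$, remove from the list all points at distance less than $L=\max(b,L_0)$ from it, and continue until the list is empty. Here $L_0=A(p\,d^{\max}/C)^{1/(1-p)}$, with constants $A>0$ and $d^{\max}\ge\max_k|d_k|$.

Ties are always resolved in favor of the smallest index.

Let $j_k$ be the index for which $f_k$ vanishes at exactly one of the nodes $x_{j_k},x_{j_k+1}$. Then $t_k\in[x_{j_k},x_{j_k+1}]$. We say that $t_k$ is *missed* if (2.5) fails at $j=j_k$.

Fix any closed interval $I_k\subset J$ that has $t_k$ in its interior and contains no other singular point. The *estimate* $\tilde t_k$ is the point $y_j\in I_k$ with the largest $|D_j|$. In the local setting of [5, §3] one has $K=1$ and can take $I_1=J$. Then $\tilde t_1$ is the first point selected by Algorithm A whenever $t_1$ is not missed.

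## 3. CONSISTENCY OF THE ALGORITHM

All limits are taken as $h\to0$, with the signal, the error law and $\epsilon$ fixed. The notation $X=o_P(r)$ means that $X/r\to0$ in probability. The following two lemmas are proved in the Appendix.

**Lemma 1.** *There are constants $c_1,c_2>0$ such that $c_1h^{-2/3}\le M\le c_2h^{-2/3}$ for $h\le1$. In particular, $b\to0$ and $T=O(h^{-1/3})$.*

**Lemma 2.** $\max_j|\nu_j|=o_P(h^{-1/2})$.

If $|g'|\le\Lambda$ on the window of $j$, with $\Lambda$ independent of $h$ and $j$, the mean value theorem gives

$$
(3.1)\qquad |D_j[g]|\le\Lambda Mb=O(h^{-1/3}).
$$

The function $s-d_kf_k$ has a bounded derivative on a neighborhood of $I_k$ in $J$. So (3.1) and Lemma 2 yield

$$
(3.2)\qquad \max_{y_j\in I_k}\bigl|D_j-d_kD_j[f_k]\bigr|=o_P(h^{-1/2}).
$$

Now take $j=j_k$. The function $f_k$ vanishes at the $M$ nodes in one half of the window. The nodes in the other half are at distances at least $0,h,\dots,(M-1)h$ from $t_k$. For small $h$ we have $(M-1)h\le1$, so (2.4), the assumption $p\le\frac12$ and Lemma 1 give

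$$
(3.3)\qquad |D_{j_k}[f_k]|\ge B(M-1)\ge\tfrac12(M-1)^{3/2}h^{1/2}\ge c\,h^{-1/2}
$$

with a constant $c>0$. Combining this with (3.2), we get

$$
(3.4)\qquad \sqrt h\,|D_{j_k}|\ge c\,|d_k|-o_P(1).
$$

Since $\sqrt h\,T\to0$, this proves the first half of the consistency statement.

**Theorem 1.** *In the model (2.1)–(2.2), for every $\epsilon\in(0,1)$ and every $k$, the probability that $t_k$ is missed tends to zero as $h\to0$.*

The second half follows from the same estimates.

**Theorem 2.** *In the model (2.1)–(2.2), for every $\epsilon\in(0,1)$, every $k$ and every $a>0$,*

$$
P\{|\tilde t_k-t_k|>a\}\to0\quad\text{as }h\to0 .
$$

*Proof.* We may decrease $a$ so that the other singular points are farther than $a$ from $I_k$. Let $F_a$ be the set of $j$ such that $|y_j-t_l|>a$ for all $l$. Once $b<a/2$, the window of each $j\in F_a$ is at distance at least $a/2$ from all the singular points. On this window $|s'|\le C+p(a/2)^{p-1}\sum_l|d_l|$. Applying (3.1) to $g=s$ and using Lemma 2, we obtain

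$$
(3.5)\qquad \sqrt h\,\max_{j\in F_a}|D_j|=o_P(1).
$$

By (3.4) and (3.5), with probability tending to one $|D_{j_k}|>|D_j|$ for all $j\in F_a$. Since $y_{j_k}\in I_k$ for small $h$, on this event the index of $\tilde t_k$ is not in $F_a$. Hence $|\tilde t_k-t_k|\le a$. ∎

*Remark.* For Gaussian errors Lemma 2 is immediate, because

$$
P\Bigl\{\max_j|\nu_j|>\eta h^{-1/2}\Bigr\}\le O(h^{-1})\exp\bigl(-\eta^2/(4\sigma^2b)\bigr)\to0\qquad(\eta>0).
$$

The exponential bound of [5] for the probability of a miss also follows. By (2.4), (3.1) and the first inequality in (3.3), for small $h$ a miss forces $|\nu_{j_k}|\ge c'Mb^p$. In the Gaussian case this has probability at most $2\exp(-c''h^{-2(1-p)/3})$, where $c',c''>0$ are constants.

## 4. LOCALIZATION WITHIN ONE BANDWIDTH

The proof of Theorem 2 in [5] passes through the sharper accuracy $Mh=O(h^{1/3})$. We recover it from (3.2) with two ingredients taken from [5]: the concavity of $v^p$ and the inequality $2^{p+1}<3$.

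By reflection we may assume that $f_k(x)=(x-t_k)_+^p$. If $y_j\le t_k-b$, then $D_j[f_k]=0$. If $y_j\ge t_k+b$, then $x_{j+i}-b-t_k\ge(i-\frac12)h$. Since $(v+b)^p-v^p$ is nonnegative and nonincreasing in $v>0$, it follows that

$$
0\le D_j[f_k]\le h^p\sum_{i=1}^M\Bigl(\bigl(M+i-\tfrac12\bigr)^p-\bigl(i-\tfrac12\bigr)^p\Bigr)=B(2M)-2B(M).
$$

The quotient $B(m)/(m(mh)^p)$ is a Riemann sum for $\int_0^1v^p\,dv$. Hence $B(2M)/B(M)\to2^{p+1}$ and $B(M-1)/B(M)\to1$. Dividing (3.2) by $B(M)\ge ch^{-1/2}$ and using (3.3), we find

$$
|\tilde d_{j_k}|\ge|d_k|-o_P(1),\qquad \max_{y_j\in I_k,\ |y_j-t_k|\ge b}|\tilde d_j|\le(2^{p+1}-2)|d_k|+o_P(1).
$$

As $2^{p+1}-2\le2\sqrt2-2<1$, we arrive at the following result.

**Theorem 3.** *In the model (2.1)–(2.2), for every $\epsilon\in(0,1)$ and every $k$, $P\{|\tilde t_k-t_k|<Mh\}\to1$ as $h\to0$.*

## 5. SELECTION OF SEVERAL SINGULARITIES

Algorithm A does not use the intervals $I_k$. It nevertheless finds the points $\tilde t_k$ if the singularities are far enough apart.

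**Theorem 4.** *In the model (2.1)–(2.2), let $\epsilon\in(0,1)$ and suppose that $|t_k-t_l|>L_0$ for $k\ne l$. With probability tending to one as $h\to0$, Algorithm A selects at least $K$ points, and the first $K$ of them are $\tilde t_1,\dots,\tilde t_K$ in some order.*

The theorem does not exclude false alarms among later selections.

*Proof.* Call $y_j$ *high* if $\sqrt h\,|D_j|>\frac c2\min_k|d_k|$. For small $h$ every high point satisfies (2.5). We claim that, with probability tending to one,

(i) the points $\tilde t_k$ are high and their mutual distances exceed $L$;

(ii) for every high point $y_j$ there is a $k$ with $y_j\in I_k$ and $|y_j-\tilde t_k|<L$.

Assertion (i) follows from (3.4) and Theorem 2, since $L\to L_0$. If $p>0$, then $L\ge L_0>0$, and (ii) follows from (3.5) and Theorem 2 with $a$ small.

If $p=0$, then $L=Mh$. By (3.5) we need only consider points $y_j\in I_k$. Here $|D_j[f_k]|=(M-|j-j_k|)_+$. Let $e$ be the left side of (3.2), and write $\tilde t_k=y_{j^*}$. The inequality $|D_{j^*}|\ge|D_{j_k}|$ gives $|d_k|\min(|j^*-j_k|,M)\le2e$. If $|j-j^*|\ge M$, then $(M-|j-j_k|)_+\le\min(|j^*-j_k|,M)$, so $|D_j|\le3e=o_P(h^{-1/2})$. This proves (ii).

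Assume (i) and (ii), and suppose that the points selected so far form a proper, possibly empty, subset of $\{\tilde t_1,\dots,\tilde t_K\}$. By (i) the remaining $\tilde t_k$ are still listed. So there is a next selection $y_j$, and it is high. Take $k$ as in (ii). Since $y_j$ has not been removed, $\tilde t_k$ has not been selected, and so it is still listed. But $\tilde t_k$ is the maximizer over $I_k$, whence $y_j=\tilde t_k$. Induction completes the proof. ∎

## APPENDIX

*Proof of Lemma 1.* Write $m=rh^{-2/3}$ and put $\psi(r)=Cr^{1-p}+\kappa r^{-p-1/2}$. By (2.3) and (2.4),

$$
h^{(1-p)/3}\psi(r)\le\Delta d(m)\le2h^{(1-p)/3}\psi(r).
$$

For $h\le1$ some integer $m$ has $r\in[1,2]$. The minimality of $M$ therefore gives $\psi(Mh^{2/3})\le2\max_{[1,2]}\psi$. Since $\psi(r)\to\infty$ both as $r\to0$ and as $r\to\infty$, the number $Mh^{2/3}$ stays between two positive constants. ∎

*Proof of Lemma 2.* Fix $\eta>0$ and put $\lambda=\eta h^{-1/2}$. Renumber the errors as $n_1,\dots,n_N$, where $N=O(h^{-1})$. Cut them into $\lceil N/M\rceil=O(b^{-1})$ consecutive blocks of length $M$, the last one possibly shorter. Let $S_1,S_2,\dots$ be the partial sums within one block. Kolmogorov's inequality, for at most $M$ independent centered summands of variance $\sigma^2$, states that

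$$
(A.1)\qquad P\Bigl\{\max_m|S_m|>\lambda\Bigr\}\le q:=\frac{M\sigma^2}{\lambda^2}=\frac{\sigma^2b}{\eta^2}.
$$

Consider the event that all errors in the block have modulus at most $\lambda$ and yet $\max_m|S_m|>3\lambda$. Let $\tau$ be the first $m$ with $|S_m|>\lambda$. On this event $|S_\tau|\le2\lambda$, so $|S_m-S_\tau|>\lambda$ for some $m>\tau$. The event $\{\tau=l\}$ is independent of the errors after the $l$th. Applying (A.1) twice, we see that the event under consideration has probability at most $\sum_lP\{\tau=l\}\,q\le q^2$.

Thus all partial sums in all blocks have modulus at most $3\lambda$, except with probability at most

$$
N\,P\{|n_1|>\lambda\}+\lceil N/M\rceil\,q^2\le\frac{Nh}{\eta^2}\,E\bigl(n_1^2\,\mathbf 1_{\{|n_1|>\lambda\}}\bigr)+O(b).
$$

This tends to zero, because $Nh$ is bounded, $En_1^2<\infty$, $\lambda\to\infty$ and $b\to0$.

Any $M$ consecutive errors consist of a final segment of one block and a possibly empty initial segment of the next. Outside the exceptional event their sum has modulus at most $6\lambda+3\lambda$. Each $\nu_j$ is a difference of two such sums, so $\sqrt h\max_j|\nu_j|\le18\eta$. Since $\eta$ is arbitrary, the lemma follows. ∎

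## REFERENCES

1. P. Billingsley, *Convergence of probability measures*, Wiley, New York, 1968.
2. B. Eichinger and C. Kirch, *A MOSUM procedure for the estimation of multiple random change points*, Bernoulli **24** (2018), 526–564.
3. J. Hoffmann-Jørgensen, *Sums of independent Banach space valued random variables*, Studia Math. **52** (1974), 159–186.
4. J.-P. Kahane, *Some random series of functions*, Heath, Lexington, MA, 1968.
5. A. I. Katsevich and A. G. Ramm, *Nonparametric estimation of the singularities of a signal from noisy measurements*, Proc. Amer. Math. Soc. **121** (1994), 1221–1234.
6. H.-G. Müller, *Change-points in nonparametric regression analysis*, Ann. Statist. **20** (1992), 737–761.
7. M. Raimondo, *Minimax estimation of sharp change points*, Ann. Statist. **26** (1998), 1379–1397.
8. Y. Wang, *Jump and sharp cusp detection by wavelets*, Biometrika **82** (1995), 385–397.
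9. J. S. Wu and C. K. Chu, *Kernel-type estimators of jump points and values of a regression function*, Ann. Statist. **21** (1993), 1545–1566.
10. Y. Q. Yin, *Detection of the number, locations and magnitudes of jumps*, Comm. Statist. Stochastic Models **4** (1988), 445–455.
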